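# A Horizon-Free Number of Course Corrections Suffices for Greedy in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy and linear Thompson sampling work well in practice but can suffer linear regret. Luo and Bayati (2023) restored minimax regret by overriding these algorithms whenever a data-driven test fails, and they observed that the overrides die out quickly. We study how many overrides are needed. We give a meta-algorithm with regret $\tilde O(d\sqrt T)$ on every instance. When the action sets are i.i.d. and the parameter is slightly perturbed, it overrides Greedy a number of times that is bounded independently of both the horizon and the distribution of the action sets. This bound needs a geometric condition that holds, for example, when each arm has an intercept. It needs no margin or diversity assumption. For any distribution of finite action sets and almost every parameter, the number of overrides is finite even over an infinite horizon. In contrast, Greedy needs $\tilde\Theta(\sqrt T)$ overrides when the action sets come in an arbitrary order, and $\tilde\Theta(T)$ for a worst-case parameter.

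## 1. Introduction

In a stochastic linear bandit, a decision-maker repeatedly chooses a vector from a set of actions and receives a noisy reward whose mean is linear in an unknown $\theta^\star\in\mathbb R^d$. The optimistic algorithm OFUL has regret $\tilde O(d\sqrt T)$, which is minimax optimal (Dani et al. 2008, Abbasi-Yadkori et al. 2011). Practitioners often prefer Greedy or linear Thompson sampling (LinTS). Greedy is especially attractive when deliberately choosing an apparently inferior action is costly or unethical. It also performs well on real data (Bietti et al. 2021). Yet both algorithms can fail (Hamidi and Bayati 2020, Slivkins et al. 2025).

Luo and Bayati (2023) proposed *course-correction*: run the preferred algorithm, compute a regret bound from the data, and substitute an exploratory action when that bound is too large. They proved minimax regret. In their experiments, a short initial period of corrections repaired Greedy and LinTS. Their theory does not bound the number of corrections, so it does not say whether the corrected algorithm resembles the original.

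Bounding this number is hard because a general context distribution has no minimum gap. Near-ties keep occurring, and resolving them requires ever more accurate estimates. If exploration is to stop, this accuracy must come from the base algorithm's own choices. Earlier work ensures this through assumptions on the contexts. We show that it holds automatically for typical parameters. Our *contributions* are as follows.

1. We introduce a course-correction rule with minimax regret on every instance (Theorem 1).

2. For a parameter smoothed at scale $\sigma$ and i.i.d. action sets, the rule corrects Greedy $\tilde O(d^4J^2/(\sigma\epsilon)^2)$ times with probability about $1-\epsilon$ (Theorem 2). Here $J$ is the number of arms in the model with intercepts. The bound does not involve $T$, even logarithmically.

3. For every distribution of finite action sets and almost every parameter, Greedy and LinTS are corrected only finitely often (Theorem 3). A finite warm start alone gives Greedy $O(\log T)$ regret with high probability (Theorem 4).

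4. Neither typicality nor random arrival order can be dropped (Theorem 5).

### 1.1. Other Related Literature

The first related stream studies exploration-free algorithms. Greedy succeeds under covariate diversity (Bastani et al. 2021), under fresh perturbations of every context (Kannan et al. 2018, Raghavan et al. 2020), and under local anti-concentration (Kim and Oh 2024). Forced-sampling methods explore $O(\log T)$ times under margin and eigenvalue conditions (Goldenshluger and Zeevi 2013, Bastani and Bayati 2020). The closest algorithm to ours is Greedy-First (Bastani et al. 2021), which monitors an eigenvalue and also relies on such conditions. We perturb the parameter once and leave the context distribution arbitrary.

A second stream studies easy instances. With a positive gap, elimination at a fixed confidence level stops exploring (Even-Dar et al. 2006). Hao et al. (2020) showed the importance of the span of the optimal actions. Lai (1987) and Atsidakou et al. (2023) averaged gaps over a prior for a fixed action set. Our instances can have infimum gap zero at every parameter, and their optimal actions need not span.

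A third stream obtains minimax regret from randomized exploration, on smooth action sets (Abeille et al. 2025) or by redesigning the sampler (Gopalan 2027). It does not address how rarely one can explore.

We borrow several tools. Querying only wide actions comes from selective sampling (Cesa-Bianchi et al. 2009). Our truncated design matrix is a regularized version of Maronna's (1976) scatter estimator. The averaging of its log-determinant resembles region growing (Leighton and Rao 1999). Lemma 2 uses the Bayesian embedding of Sternby (1977).

## 2. Setup and Preliminaries

**Notations.** We write $\|x\|_A=\sqrt{x^\top Ax}$ and use $\preceq$ for the semidefinite order. The letters $C,c$ denote positive constants. They are absolute except in Appendix B.

**Problem formulation and assumptions.** In round $t$ the learner sees a finite nonempty set $\mathcal X_t\subset\mathbb R^d$, plays $x_t\in\mathcal X_t$, and observes $Y_t=\langle x_t,\theta^\star\rangle+\xi_t$. Let $x_t^\star$ be an optimal action, and define
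$$\operatorname{gap}_t(x)=\langle x_t^\star-x,\theta^\star\rangle,\qquad \mathcal R(T)=\sum_{t\le T}\operatorname{gap}_t(x_t).$$
The action sets are *i.i.d.* if each has the same law $\mathcal D$ and is independent of $\theta^\star$ and the past. The learner does not know $\mathcal D$.

**Assumption 1 (Boundedness).** The parameter and all actions have norm at most one. The noise $\xi_t$ is 1-subgaussian given $\theta^\star$, the past, $\mathcal X_t$ and $x_t$.

This assumption is in force throughout.

### 2.1. Two Confidence Ellipsoids

Fix $\delta\in(0,1)$, and put $\Gamma_t=d\log(1+t)+\log(3/\delta)$ and $\beta_t=4\sqrt{\Gamma_t}$. Define
$$V_t=I+\sum_{i<t}x_ix_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i<t}x_iY_i,$$
$$\mathcal E_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\beta_t\},\qquad w_t(x)=\beta_t\|x\|_{V_t^{-1}}.$$
We call $w_t(x)$ the *width* of $x$.

Some rounds are declared *corrections* before their rewards are seen. Let $N_t$ be their number up to round $t$. Define the *coarse* quantities $\bar V_t,\bar\theta_t,\bar{\mathcal E}_t,\bar w_t$ in the same way from the corrections alone, with radius $\bar\beta_t=\beta_{N_{t-1}+1}$. This radius does not grow between corrections.

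**Proposition 1 (Abbasi-Yadkori et al. 2011, Theorem 2 and Lemma 11).** *With probability at least $1-\delta/3$, for all $t$,*
$$\|\hat\theta_t-\theta^\star\|_{V_t}\le1+\sqrt{\log\det V_t+2\log(3/\delta)}.$$
*Also, $\sum_{i\le t}\|x_i\|^2_{V_i^{-1}}\le2d\log(1+t)$ for every action sequence.*

The right side above is at most $\beta_t$. The proposition also applies to the corrections alone. In particular,
$$\sum_{i\le t}w_i(x_i)^2\le32\Gamma_t^2,\qquad \sum_{\text{corrections }i\le t}\bar w_i(x_i)^2\le32\Gamma_{N_t}^2.\tag{1}$$

## 3. A Meta-Algorithm for Lazy Course-Correction

We use the pivot formulation of Luo and Bayati (2023).

**Definition 1.** A *base algorithm* proposes $y_t\in\arg\max_{x\in\mathcal X_t}\langle x,\tilde\theta_t\rangle$, where the pivots satisfy $\tilde\theta_t\in\mathcal E_t$ for all $t$ with probability at least $1-\delta/3$. It is *confined* if $\tilde\theta_t\in\mathcal E_t\cap\bar{\mathcal E}_t$ whenever this set is nonempty.

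**Example 1 (Greedy).** Take $\tilde\theta_t=\hat\theta_t$.

**Example 2 (LinTS).** Draw $\tilde\theta_t\sim N(\hat\theta_t,V_t^{-1})$, with no inflation. By Gaussian concentration, $\|\tilde\theta_t-\hat\theta_t\|_{V_t}\le\sqrt d+\sqrt{2\log(3t(t+1)/\delta)}\le\beta_t$ for all $t$ with probability at least $1-\delta/3$.

Either algorithm becomes confined if its pivot is projected onto $\mathcal E_t\cap\bar{\mathcal E}_t$.

Let $\mathcal A$ be the event that $\theta^\star\in\mathcal E_t\cap\bar{\mathcal E}_t$ and $\tilde\theta_t\in\mathcal E_t$ for all $t$. Then $\mathbb P(\mathcal A)\ge1-\delta$.

Call $x\in\mathcal X_t$ *plausible* if
$$\langle x,\bar\theta_t\rangle+\bar w_t(x)\ge\max_{y\in\mathcal X_t}\{\langle y,\bar\theta_t\rangle-\bar w_t(y)\}.$$
The *shortfall* $s_t$ measures how far the proposal is from being optimistic:
$$U_t=\max_{x\in\mathcal X_t}\ \max_{\theta\in\mathcal E_t\cap\bar{\mathcal E}_t}\langle x,\theta\rangle,\qquad s_t=\big(U_t-\langle y_t,\hat\theta_t\rangle-w_t(y_t)\big)_+.$$
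Let $o_t$ be an action attaining $U_t$. If the intersection is empty, set $s_t=0$.

> **Algorithm 1 (Lazy course-correction).** Input: $T$, $\delta$ and a base algorithm. Set the level $k=1$ and the total $S=0$. For $t=1,2,\dots$:
>
> 1. If some action has $\bar w_t(x)>1/k$, play it. This is a correction.
> 2. Otherwise, if some plausible action has $\bar w_t(x)>2^{-k}$, play the plausible action with the largest $\bar w_t$. This is a correction.
> 3. Otherwise play $y_t$ and add $s_t$ to $S$. If now $S>20\,\Gamma_{t\vee T}\sqrt{t\vee T}$, increase $k$ by one and reset $S$ to zero.

We call a round that reaches line 3 a *base round*. The algorithm may run beyond $T$, and $T=1$ gives an anytime version.

**Theorem 1 (Minimax regret).** *For every $\theta^\star$ and all adaptively chosen action sets, on $\mathcal A$,*
$$\mathcal R(t)\le70\,\Gamma_t\sqrt t\,\log_2(2t)=\tilde O(d\sqrt t)\qquad\text{for all }t\ge T.$$

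Every correction up to level $k$ has coarse width above $2^{-k}$. By (1), as long as the level is at most $k$,
$$N_t\le32\cdot4^k\,\Gamma_{N_t}^2.\tag{2}$$
This bounds $N_t$ in terms of $k$, $d$ and $\delta$ alone. The main task is therefore to show that the level stops rising.

## 4. The Number of Corrections

### 4.1. A Bound Free of the Horizon and the Distribution

**Assumption 2 (Exposed actions).** There are nonzero vectors $v_1,\dots,v_J$ such that every $x\in\mathcal X_t$ has an index $j$ with $\langle x-y,v_j\rangle\ge1$ for all $y\in\mathcal X_t\setminus\{x\}$.

**Assumption 3 (Smoothed parameter).** For each $j$, write $\theta^\star=\theta_0+bv_j$ with $\theta_0\perp v_j$. The conditional density of $b$ given $\theta_0$ is at most $1/\sigma$, where $\sigma\le1$.

Assumption 2 concerns each action set separately. It places no restriction on how often any set occurs.

**Example 3 (Intercepts).** Suppose each of $J$ arms has its own intercept, and all other features are arbitrary. Take $v_j$ along the $j$th intercept. Assumption 3 then asks only that the intercepts be random. The slopes may be worst-case.

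**Example 4 (Contextual bandits).** Suppose arm $i$ carries the context $u_t$ in the $i$th block of coordinates, as in the experiments of Luo and Bayati, and $\|u_t\|_\infty\ge\kappa$. The $J=2d$ signed coordinate vectors, divided by $\kappa$, satisfy Assumption 2.

The main theorem is proved in Appendix A.

**Theorem 2 (Horizon-free exploration).** *Let the action sets be i.i.d., let Assumptions 2 and 3 hold, and fix $\epsilon\in(0,1)$. With probability at least $1-2\delta-\epsilon$,*
$$N_T\le C\,\frac{\lambda^4d^4J^2}{\sigma^2\epsilon^2}\,\log^6\frac{2\lambda dJ}{\sigma\epsilon\delta},$$
*where one may take*

- *(a) $\lambda^2=\log_2(2/\sigma)$ for unmodified Greedy, if the noise is independent standard Gaussian and $\theta^\star$ has a density bounded by $\sigma^{-d}$;*
- *(b) $\lambda=1$ for every confined base algorithm;*
- *(c) $\lambda^2=\log_2(1+T)$ for every base algorithm, including unmodified LinTS.*

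**Remark 1.** In (a) and (b), the bound depends on neither $T$ nor $\mathcal D$. In particular, $\mathcal D$ may be chosen as a function of $T$. The algorithm does not know $\sigma$, $\epsilon$ or the $v_j$. There is no conflict with logarithmic lower bounds on exploration, because Theorem 1 holds at a fixed confidence level.

**Remark 2.** Moving the parameter along $v_j$ can only enlarge the set of contexts in which action $j$ wins. The log-determinant of the corresponding design is therefore monotone, with range $d\log T$. For most parameters, a shift of order $\sigma/d$ changes it by a small fraction of $\log T$. Hence the contexts in which an action wins *clearly* cover those in which it is nearly tied, up to a small power of $T$. Constant accuracy is enough for Greedy to collect the clear wins, and the $\sqrt T$ budget absorbs the small power.

### 4.2. Arbitrary Finite Action Sets

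We now drop Assumptions 2 and 3. The number of actions need not be bounded. Proofs appear in Appendix B.

**Theorem 3 (Finitely many corrections).** *Let the action sets be i.i.d. with any law. For Lebesgue-almost every $\theta^\star$, every base algorithm and every input $T$, we have $\sup_tN_t<\infty$ almost surely on $\mathcal A$.*

Thus the corrected algorithm eventually follows unmodified Greedy or LinTS forever, while keeping the guarantee of Theorem 1.

**Theorem 4 (A warm start suffices).** *Let the action sets be i.i.d. with any law. Play $n$ uniformly random actions and then run Greedy without corrections. For almost every $\theta^\star$ there are a constant $C_\star$ and events $G_n$, with $\mathbb P(G_n)\to1$ as $n\to\infty$, such that*
$$\mathbb E[\mathcal R(T)\mathbf 1_{G_n}]\le2n+C_\star\log(1+T)\qquad\text{for all }T.$$

### 4.3. Limits

Call a policy *$R$-safe* on a sequence of action sets if $\mathbb P_\theta(\mathcal R(T)\le R)\ge0.95$ for every $\theta$ in the unit ball. In the lower bounds, $N_T$ counts the rounds in which the policy does not play a Greedy action.

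**Theorem 5.** *In (a) and (b), let the noise be standard Gaussian, let $T$ be even, and let $\sqrt T\le R\le T/1024$.*

*(a) Let $d=1$, $\mathcal X_t=\{0,1\}$, $\Delta\in[2R/T,1]$ and $\theta^\star\in[-\Delta,0]$. Every $R$-safe policy has $N_T\ge1/(400\Delta^2)-1$ with probability at least $1/6$.*

*(b) There is a deterministic sequence of action sets and a random parameter satisfying Assumptions 2 and 3, with $d=J=2$ and $\sigma=1/4$, for which every $R$-safe policy has $N_T\ge T/(6400R)-1$ with probability at least $1/6$.*

*(c) Under Assumptions 2 and 3, on every deterministic sequence, Algorithm 1 has $N_T=\tilde O(d^2J\sqrt T/(\sigma\epsilon))$ with probability at least $1-\delta-\epsilon$.*

Take $R=\tilde O(\sqrt T)$. Part (a) with $\theta^\star=0$ shows that worst-case parameters need $\tilde\Omega(T)$ corrections. With $\theta^\star$ uniform on $[-\sigma,0]$ and $\Delta=6\sigma\epsilon$, it shows that the factor $(\sigma\epsilon)^{-2}$ in Theorem 2 is necessary. Parts (b) and (c) give the rate $\tilde\Theta(\sqrt T)$ for an arbitrary order.

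## 5. Conclusion

With i.i.d. finite action sets and a typical parameter, a bounded amount of exploration makes Greedy minimax-safe. This gives a theoretical account of the vanishing corrections seen by Luo and Bayati, without margin or diversity assumptions.

Some questions remain. The power of $d$ in Theorem 2 is probably not optimal, and the constants in Theorems 3 and 4 are not explicit. Computing $U_t$ takes one convex program per action, so our savings are in exploration and not in computation.

## Appendix A. Proof of Theorem 2

We use two lemmas, proved in Appendix C.

**Lemma 1.** *On $\mathcal A$, consider a base round at level $k$, and put $\rho=2^{-k}$. Then:*

1. *$w_t(o_t)\le\rho\sqrt{\Gamma_t/\Gamma_1}$ and $\operatorname{gap}_t(o_t)\le2\min\{w_t(o_t),\rho\}$.*
2. *$\operatorname{gap}_t(y_t)\le s_t+2w_t(y_t)$.*
3. *$s_t\le2w_t(o_t)$, and $s_t=0$ if $o_t=y_t$.*
4. *If $\lambda\ge1$ and $\|\tilde\theta_t-\theta^\star\|_{\bar V_t}\le2\lambda\bar\beta_t$, then $s_t\le4\lambda\rho$.*

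Let $\mathcal B$ be the event that the hypothesis of part 4 holds for all $t\le T$.

**Lemma 2.** *In each case of Theorem 2, $\mathbb P(\mathcal A\cap\mathcal B)\ge1-2\delta$.*

Assume $T\ge2$ and write $\Gamma=\Gamma_T$. Fix an integer $L\ge2$ and put $K=\lceil\log T/\log L\rceil$. Let $\rho=2^{-k}$ be the largest power of two with
$$\rho\le\frac{\sigma\epsilon}{100\lambda JdK^2}.$$
Steps 1–4 prove the following claim.

**Claim.** *Suppose that*
$$\sqrt T\ge5000\,\lambda L^6\,\Gamma/\rho.\tag{3}$$
*Then the probability that $\mathcal A\cap\mathcal B$ holds and level $k$ ends by round $T$ is at most $\epsilon$.*

Set
$$\omega=6\lambda\rho,\qquad M=64\Gamma^2/\rho^2,\qquad \eta=\frac1{4M},\qquad \Delta=\frac{128L^3}{\sqrt T}.$$

**Step 1. A monotone reference design.** Label each action by the smallest $j$ that works in Assumption 2. Two actions in one set cannot share a label. Write $x^j$ for the action labelled $j$, and define its *margin*
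$$m^j(\theta)=\langle x^j,\theta\rangle-\max_{y\ne x^j}\langle y,\theta\rangle.$$
The margin is $+\infty$ for a singleton and $-\infty$ if the label is absent. Assumption 2 gives
$$m^j(\theta+bv_j)\ge m^j(\theta)+b\qquad(b\ge0).\tag{4}$$

For $W\succeq I$, let $\psi_W(x)=xx^\top\min\{1,\eta/\|x\|^2_{W^{-1}}\}$, with $\psi_W(0)=0$. This matrix is continuous and nondecreasing in $W$, and $\psi_W(x)\preceq\eta W$.

For each label $j$ and each $n\in\{1,L,\dots,L^{K-1}\}$, iterate the map
$$W\mapsto I+n\,\mathbb E_{\mathcal X\sim\mathcal D}\big[\psi_W(x^j)\mathbf 1\{m^j(\theta)>0\}\big]$$
starting from $I$. The iterates increase and are bounded by $(1+n)I\preceq TI$. They therefore converge to a fixed point $W_{j,n}(\theta)$. By (4) and induction on the iterates, $W_{j,n}$ is nondecreasing along $v_j$.

Put
$$W^-_{j,n}=W_{j,n}(\theta^\star-\omega v_j),\qquad W^+_{j,n}=W_{j,n}(\theta^\star+2\omega v_j),\qquad D_{j,n}=\log\frac{\det W^+_{j,n}}{\det W^-_{j,n}}.$$
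We omit subscripts when they are clear. Since $W^-\preceq W^+$, we have $W^+\preceq e^DW^-$.

By (4), action sets with $|m^j(\theta^\star)|\le\omega$ are counted in $W^+$ and not in $W^-$. Hence
$$W^+-W^-\succeq n\,\mathbb E_{\mathcal X}\big[\psi_{W^+}(x^j)\mathbf 1\{|m^j(\theta^\star)|\le\omega\}\big].$$
Take the trace against $(W^+)^{-1}$ and use $1-u\le-\log u$ on the eigenvalues of $(W^+)^{-1}W^-$. This gives
$$n\,\mathbb E_{\mathcal X}\Big[\min\{\eta,\|x^j\|^2_{(W^+)^{-1}}\}\,\mathbf 1\{|m^j(\theta^\star)|\le\omega\}\Big]\le D_{j,n}.\tag{5}$$

On a line parallel to $v_j$, the function $\phi(b)=\log\det W_{j,n}(\theta_0+bv_j)$ is nondecreasing with values in $[0,d\log T]$. So
$$\int[\phi(b+2\omega)-\phi(b-\omega)]\,db\le3\omega d\log T.$$
Assumption 3 and $\log T\le K\log L$ now yield
$$\mathbb E\sum_{j,n}D_{j,n}\le\frac{3\omega JdK^2\log L}{\sigma}\le0.18\,\epsilon\log L.\tag{6}$$

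**Step 2. Four likely events.** Let $t_0$ be the round at whose end the level becomes $k$, truncated at $T$. This is a stopping time. The subsequent action sets are thus i.i.d. and independent of $\theta^\star$. Index them by $i=1,2,\dots$, and write $x_i^j$ and $m_i^j$ for their actions and margins. *Stage $n$* consists of the indices $n<i\le Ln$. For these indices put $q_i^j=\|x_i^j\|^2_{(W^+_{j,n})^{-1}}$.

Consider the following events.

- **(E1)** $\sum_{j,n}D_{j,n}\le\log L$.
- **(E2)** $\sum_{1<i\le L^K}\sum_j\min\{\eta,q_i^j\}\mathbf 1\{|m_i^j(\theta^\star)|\le\omega\}\le L^2$.
- **(E3)** At most $\Delta T/\rho$ indices $i\le T$ have $|m_i^j(\theta^\star)|\le4\Delta$ for some $j$.
- **(E4)** For all $j$ and $n$,
$$I+\sum_{i\le n}\psi_{W^-}(x_i^j)\mathbf 1\{m_i^j(\theta^\star-\omega v_j)>0\}\succeq\tfrac12W^-_{j,n}.$$

By (6) and Markov's inequality, (E1) fails with probability at most $0.18\epsilon$. By (5), the sum in (E2) has mean at most $L\,\mathbb E\sum D_{j,n}$, so the same bound holds for (E2).

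By (4) and Assumption 3,
$$\mathbb P(|m^j(\theta^\star)|\le u)\le2u/\sigma\tag{7}$$
for any fixed action set. So (E3) fails with probability at most $8J\rho/\sigma\le0.08\epsilon$.

For (E4) we use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). If independent matrices satisfy $0\preceq X_i\preceq\eta I$ and $\sum\mathbb EX_i=I$, then $\sum X_i\succeq I/2$ except with probability $de^{-1/(8\eta)}$. Apply this conditionally on $\theta^\star$, after conjugating by $(W^-)^{-1/2}$ and splitting the deterministic term into small pieces. The fixed-point equation supplies the required mean. Thus (E4) fails with probability at most $JKd\,e^{-32/\rho^2}\le JKd\rho\le0.01\epsilon$.

The four failure probabilities sum to less than $\epsilon$. From now on, assume all four events and $\mathcal A\cap\mathcal B$. We consider only rounds at level $k$ up to time $T$.

**Step 3. The base algorithm collects the reference design.** Call a round *exceptional* if it is a correction or if $w_t(x_t)>\rho$. By (1), there are at most $M$ exceptional rounds. In every other round, Lemma 1 gives
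$$\operatorname{gap}_t(x_t)\le4\lambda\rho+2\rho\le\omega.$$
In such a round, an action whose margin exceeds $\omega$ must be the one played.

By (4), every action counted in (E4) has margin above $\omega$. Deleting the exceptional rounds from that sum removes at most $M\eta W^-=W^-/4$. Therefore, throughout stage $n$ and for every $j$, (E1) gives
$$V_t\succeq\tfrac14W^-_{j,n}\succeq\tfrac1{4L}W^+_{j,n},\qquad\text{so}\qquad w_t(x_i^j)^2\le64\,\Gamma L\,q_i^j.\tag{8}$$

**Step 4. Summing the shortfalls.** Consider a base round with $s_t>0$, so that $o_t\ne y_t$. Let $m$ be the margin of $o_t$ at $\theta^\star$, and let $q$ be its value $q_i^j$. Then
$$-\operatorname{gap}_t(o_t)\le m\le\operatorname{gap}_t(y_t).\tag{9}$$
If the round is not exceptional, this gives $|m|\le\omega$, so $o_t$ is counted in (E2). Assign each such round to the first group below that applies.

*Group 1: $i=1$, the round is exceptional, or $q\ge\eta$.* By (E2), there are at most $1+M+L^2/\eta\le5ML^2$ such rounds. Each has $s_t\le4\lambda\rho$. Their total is at most $1280\lambda L^2\Gamma^2/\rho$.

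*Group 2: $w_t(o_t)\le w_t(y_t)$.* Here $s_t\le2w_t(x_t)$. By (1) and Cauchy–Schwarz, the total is at most $12\Gamma\sqrt T$.

*Group 3: $w_t(o_t)>\Delta$.* Here $s_t\le2w_t(o_t)^2/\Delta$ and $q<\eta$. By (8) and (E2), the total is at most $128\Gamma L^3/\Delta=\Gamma\sqrt T$.

*Group 4: $w_t(y_t)<w_t(o_t)\le\Delta$.* Lemma 1 and (9) give $|m|\le4\Delta$ and $s_t\le2\Delta$. By (E3), the total is at most $2\Delta^2T/\rho=2^{15}L^6/\rho$.

Under (3), the four totals add up to less than $20\Gamma\sqrt T$. Level $k$ therefore does not end, which proves the claim.

**Step 5. Choosing $L$.** Let $\Lambda=2\lambda dJ/(\sigma\epsilon\delta)$. Whenever level $k$ does not end by round $T$, inequality (2) implies
$$N_T\le C(d/\rho)^2\log^2\big(d/(\rho\delta)\big).\tag{10}$$

First try $L=\lceil T^{1/24}\rceil$. Then $K\le24$, so $1/\rho\le C\lambda Jd/(\sigma\epsilon)$. If (3) holds, (10) proves the theorem.

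Otherwise, since $L^6\le64T^{1/4}$, the failure of (3) gives $T^{1/4}\le C\lambda\Gamma/\rho$. Hence $\log T\le C\log\Lambda$ and $\Gamma\le Cd\log\Lambda$. Now take $L=2$, for which $1/\rho\le C\lambda Jd\log^2\Lambda/(\sigma\epsilon)$. If (3) holds for this choice, use (10) again. If it fails, then $N_T\le T\le C\lambda^2\Gamma^2/\rho^2$. Both bounds have the stated form, and Lemma 2 gives the stated probability. ∎

## Appendix B. Proofs of Theorems 3 and 4

In this appendix, constants may depend on $\mathcal D$, $\theta^\star$, $d$ and $\delta$.

### B.1. The Geometry at a Generic Parameter

**Lemma 3.** *Let $\mathcal X\sim\mathcal D$. For almost every $\theta$, the optimal action $x^\star$ is almost surely unique. Moreover, let $P$ project onto the range $\mathcal W(\theta)$ of $\mathbb E[x^\star x^{\star\top}]$. There are $r,H>0$ such that:*

1. *The matrix $\Sigma_0=\mathbb E[x^\star x^{\star\top}\mathbf 1\{\text{all other actions have gap}>4r\}]$ has range $\mathcal W(\theta)$.*
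2. *Almost surely, $\operatorname{gap}(x)\ge2r\|x-Px\|$ for every $x\in\mathcal X$.*
3. *$\mathbb E\max_{x\in\mathcal X}\langle x-x^\star,\theta+u\rangle\le H\|u\|^2$ for every $u$.*

Part 2 says that the directions not observed under optimal play need only be known to constant accuracy.

*Proof.* For a finite set, ties occur on finitely many hyperplanes. By Fubini's theorem, the set $\Theta$ of parameters with an almost surely unique optimum has full measure.

For $\theta\in\Theta$, the smallest nonzero gap is almost surely positive. So part 1 holds for all small $r$, by monotone convergence. The action sets counted in $\Sigma_0$ keep their optimum when $\theta$ moves by at most $r$. Hence $\mathcal W(\theta')\supseteq\mathcal W(\theta)$ for all nearby $\theta'\in\Theta$. It follows that $\mathcal W(\cdot)$ is locally constant on each set $\{\theta\in\Theta:\dim\mathcal W(\theta)=l\}$. These sets are separable, so $\mathcal W(\cdot)$ takes only countably many values.

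Fix one such value $\mathcal W$. Almost surely $\mathcal X$ meets $\mathcal W$. Define
$$h(\theta)=\mathbb E\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad h_{\mathcal W}(\theta)=\mathbb E\max_{x\in\mathcal X\cap\mathcal W}\langle x,\theta\rangle\le h(\theta).$$
The closed set $F=\{h=h_{\mathcal W}\}$ contains every $\theta$ with $\mathcal W(\theta)=\mathcal W$. On each coset of $\mathcal W^\perp$, the function $h_{\mathcal W}$ is constant and $h$ is convex. So $F$ meets each coset in a convex set. Boundaries of convex sets are null. By Fubini's theorem, almost every point of $F$ is interior to $F$ within its coset. We discard the exceptional points for each of the countably many $\mathcal W$.

At a remaining $\theta$, after decreasing $r$, we have $h(\theta+z)=h(\theta)$ for all $z\in\mathcal W(\theta)^\perp$ with $\|z\|\le2r$. Also $\max_x\langle x,\theta+z\rangle\ge\langle x^\star,\theta\rangle$ almost surely. The two sides have equal means, so they are equal almost surely. By continuity, this holds for all such $z$ at once. Taking $z$ parallel to $x-Px$ gives part 2.

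By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere (Evans and Gariepy 1992, Section 6.4). At such a point $\nabla h(\theta)=\mathbb Ex^\star$, so the left side of part 3 is $O(\|u\|^2)$ near zero. It is at most $2\|u\|$ everywhere, which proves part 3. ∎

Fix such a parameter $\theta^\star$. Let $E$ be the range of the second-moment matrix of a uniformly chosen action of $\mathcal X$. All actions lie in $E$ almost surely. Let $Q$ project onto the orthogonal complement of $\mathcal W(\theta^\star)$ in $E$. Then $x=Px+Qx$ for every action.

### B.2. Proof of Theorem 3

Work on $\mathcal A$. By (2), it suffices to rule out that the level tends to infinity. Suppose that it does.

Theorem 1 gives $\mathcal R(t)=o(t)$. So the optimum is played in all but $o(t)$ of the rounds of the type counted in $\Sigma_0$. By the strong law, $V_t\succeq ctP$ for all large $t$. Every $\theta\in\mathcal E_t$ then satisfies
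$$\|P(\theta-\theta^\star)\|\le a_t:=2\beta_t/\sqrt{ct}.$$

Call round $t$ *blurred* if $Q\bar{\mathcal E}_t$ has diameter greater than $2r$. This is determined before $\mathcal X_t$ is drawn. By the definition of $E$, there is $c_0>0$ such that every unit vector $u\in E$ satisfies $\mathbb P(\max_{x\in\mathcal X}|\langle x,u\rangle|\ge c_0)\ge c_0$. In a blurred round, some action therefore has $\bar w_t(x)\ge c_0r$ with conditional probability at least $c_0$. Once $k>1/(c_0r)$, this triggers line 1.

The level is $O(\log t)$ by Appendix C.2, so (1) shows that line 1 is used $O(\log^4t)$ times up to round $t$. For adapted events, the number that occur is asymptotic to the sum of their conditional probabilities whenever that sum diverges (Dubins and Freedman 1965). Hence there are almost surely $O(\log^4t)$ blurred rounds up to time $t$. Each contributes a shortfall of at most $\sqrt{\Gamma_t}$, by Lemma 1.

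Now take a late base round that is not blurred. For $x\in\mathcal X_t$ and $\theta\in\mathcal E_t\cap\bar{\mathcal E}_t$, Lemma 3 gives
$$\langle x,\theta\rangle\le\langle x,\theta^\star\rangle+a_t+2r\|Qx\|\le\langle x_t^\star,\theta^\star\rangle+a_t.$$
On the other hand, since $Px_t^\star=x_t^\star$,
$$\langle y_t,\hat\theta_t\rangle+w_t(y_t)\ge\langle y_t,\tilde\theta_t\rangle\ge\langle x_t^\star,\tilde\theta_t\rangle\ge\langle x_t^\star,\theta^\star\rangle-a_t.$$
Thus $s_t\le2a_t$.

The total shortfall up to time $t$ is therefore $O(\sqrt{t\Gamma_t})=o(\Gamma_t\sqrt t)$. So the level cannot increase at large $t$, a contradiction. ∎

### B.3. Proof of Theorem 4

Write $z_t=\hat\theta_t-\theta^\star$ and $b_t=t^{-2/5}$. Let $\tau$ be the first $t>n$ with $\|Pz_t\|>b_t$ or $\|Qz_t\|>r$. Put $G_n=\{\tau=\infty\}$ when $b_n\le r$, and $G_n=\emptyset$ otherwise. Let $\mathbb E_t$ condition on the rounds before $t$.

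For $n<t<\tau$, greediness and part 2 of Lemma 3 give
$$\operatorname{gap}_t(x_t)\le\langle x_t-x_t^\star,Pz_t\rangle+r\|Qx_t\|\le\langle x_t-x_t^\star,Pz_t\rangle+\tfrac12\operatorname{gap}_t(x_t).$$
It follows that $\operatorname{gap}_t(x_t)\le4b_t\le4r$ and that $\operatorname{gap}_t(x_t)\le\langle x_t-x_t^\star,\theta^\star+4Pz_t\rangle$. By Lemma 3,
$$\mathbb E_t\operatorname{gap}_t(x_t)\le16H\|Pz_t\|^2,\qquad \|Qx_t\|\le\frac{\operatorname{gap}_t(x_t)}{2r}\le\frac{2b_t}r.\tag{11}$$
Also, Greedy plays the optimum on every action set counted in $\Sigma_0$.

**Step 1. Regret.** Let $p_t=\langle x_t,z_t\rangle$. For $n<t<\tau$ we have $\mathbb E_tp_t^2\ge z_t^\top\Sigma_0z_t\ge c\|Pz_t\|^2$. So (11) gives
$$\mathbb E[\mathcal R(T)\mathbf 1_{G_n}]\le2n+C\,\mathbb E\sum_{t\le T}p_t^2.$$
With $\ell_t=\|x_t\|^2_{V_t^{-1}}\le1$, the least-squares recursion reads
$$\|z_{t+1}\|^2_{V_{t+1}}=\|z_t\|^2_{V_t}+\xi_t^2-\frac{(\xi_t-p_t)^2}{1+\ell_t}.$$
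Averaged over $\xi_t$, the increment is at most $\ell_t-p_t^2/2$. Hence $\mathbb E\sum_{t\le T}p_t^2\le2+4d\log(1+T)$, which proves the regret bound.

**Step 2. The probability of $G_n$.** Define
$$Z=\sum_{n<t<\tau}b_t\|Qx_t\|,\qquad M_t=\sum_{i<t\wedge\tau}Qx_i\xi_i.$$
By (11), $\mathbb EZ\le C\sum_tb_t^3<\infty$ and $\sum_{n<t<\tau}\|Qx_t\|^2\le2Z/r$. Doob's inequality then gives $\mathbb E\sup_t\|M_t\|^2\le4n+C$.

With probability tending to one as $n\to\infty$, all of the following hold:

- $Z\le n^{3/4}$ and $\sup_t\|M_t\|\le n^{3/4}$;
- $V_{n+1}\succeq cn(P+Q)$;
- $V_t\succeq ctP$ for all $n<t\le\tau$.

The first item is Markov's inequality, and the second is the law of large numbers. The third follows from the second when $t\le2n+1$. For larger $t$, it follows from the strong law applied to the rounds counted in $\Sigma_0$.

Assume also that $\theta^\star\in\mathcal E_t$ for all $t$, and suppose that $\tau<\infty$. For large $n$, we have $\|Pz_\tau\|\le\beta_\tau/\sqrt{c\tau}\le b_\tau$. Applying $Q$ to the identity $V_\tau z_\tau=\sum_{i<\tau}x_i\xi_i-\theta^\star$ gives
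$$QV_\tau Qz_\tau=M_\tau-Q\theta^\star-\sum_{i<\tau}Qx_i\langle x_i,Pz_\tau\rangle.$$
Since $b_t$ is decreasing, the last sum has norm at most $nb_n+Z$. Therefore $cn\|Qz_\tau\|\le1+2n^{3/4}+n^{3/5}$, and so $\|Qz_\tau\|\le r$ for large $n$. This contradicts the definition of $\tau$.

Thus $\liminf_n\mathbb P(G_n)\ge1-\delta/3$. Neither Greedy nor $G_n$ depends on $\delta$, so the limit is one. ∎

## Appendix C. Other Proofs

### C.1. Proof of Lemma 1

The action $o_t$ is optimal for some parameter in $\bar{\mathcal E}_t$, so it is plausible. In a base round this forces $\bar w_t(o_t)\le\rho$. Since $\bar V_t\preceq V_t$ and $\bar\beta_t\ge\beta_1$, the bound on $w_t(o_t)$ follows.

On $\mathcal A$ we have
$$\langle x_t^\star,\theta^\star\rangle\le U_t\le\langle o_t,\theta^\star\rangle+2\min\{w_t(o_t),\rho\}.\tag{12}$$
This completes part 1. Part 2 follows from $U_t\le\langle y_t,\hat\theta_t\rangle+w_t(y_t)+s_t$.

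Next,
$$\langle y_t,\hat\theta_t\rangle+w_t(y_t)\ge\langle y_t,\tilde\theta_t\rangle\ge\langle o_t,\tilde\theta_t\rangle.$$
The right side is at least $\langle o_t,\hat\theta_t\rangle-w_t(o_t)$, while $U_t\le\langle o_t,\hat\theta_t\rangle+w_t(o_t)$. These two facts give part 3. Under the hypothesis of part 4, the right side is also at least $\langle o_t,\theta^\star\rangle-2\lambda\rho$. Combining this with (12) gives part 4. ∎

### C.2. Proof of Theorem 1

At level $k$, each shortfall up to time $t$ is at most $2^{1-k}\sqrt{\Gamma_t}$. So the level can end in round $t$ only if $2^k<\sqrt t/10$. Hence the level never exceeds $k_t=\log_2(2t)$ up to time $t$.

We bound the gap in each type of round.

- In line 1, the gap is at most $2\le2k_t\bar w_i(x_i)$.
- In line 2, both $x_i$ and $x_i^\star$ are plausible, and $x_i$ is the wider. The gap is at most $2\bar w_i(x_i)+2\bar w_i(x_i^\star)\le4\bar w_i(x_i)$.
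- In line 3, the gap is at most $s_i+2w_i(x_i)$.

For $t\ge T$, the shortfalls at each level sum to at most $20\Gamma_t\sqrt t+\sqrt{\Gamma_t}$. By (1) and Cauchy–Schwarz,
$$\mathcal R(t)\le\big[(2k_t+6)\sqrt{32}+21k_t\big]\Gamma_t\sqrt t\le70\,k_t\Gamma_t\sqrt t.\qquad∎$$

### C.3. Proof of Lemma 2

In case (b), $\mathcal A\subseteq\mathcal B$ by definition. In case (c), the same inclusion follows from $\bar V_t\preceq V_t$ and $\Gamma_T/\Gamma_1\le\log_2(1+T)$.

For case (a), let $\mathbb Q$ be the law of the process when $\theta^\star\sim N(0,I)$. Under $\mathbb Q$, the posterior before round $t$ is $N(\hat\theta_t,V_t^{-1})$.

Fix $n\ge1$, and let $\tau$ be the first round preceded by exactly $n-1$ corrections. On $\{\tau<\infty\}$, the variable $\zeta=\exp(\|\theta^\star-\hat\theta_\tau\|^2_{V_\tau}/4)$ has posterior mean $2^{d/2}$ at time $\tau$. By Jensen's inequality, its posterior mean at any $t\ge\tau$ is at least $\exp(\|\hat\theta_t-\hat\theta_\tau\|^2_{V_\tau}/4)$.

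Apply Markov's inequality to $\zeta$ and the maximal inequality to its martingale of posterior means. Except with $\mathbb Q$-probability $2\cdot2^{d/2}e^{-4\lambda^2\Gamma_n}$,
$$\sup_{t\ge\tau}\|\hat\theta_t-\theta^\star\|_{V_\tau}\le2\lambda\beta_n.$$
While $N_{t-1}=n-1$, we have $\bar V_t\preceq V_\tau$ and $\bar\beta_t=\beta_n$. So the last display gives the inequality required by $\mathcal B$ in those rounds.

Finally, $d\mathbb P/d\mathbb Q\le e^{1/2}(2\pi)^{d/2}\sigma^{-d}$, and our choice of $\lambda$ gives
$$e^{-4\lambda^2\Gamma_n}\le(1+n)^{-2}(\sigma/2)^{2d}\,\delta/81.$$
Summing over $n$ yields $\mathbb P(\mathcal B^c)\le\delta$. ∎

### C.4. Proof of Theorem 5

Both lower bounds involve one action with unknown mean $b$, which we call the *risky* action. Put $n=\lfloor1/(100\Delta^2)\rfloor$. We may assume $n\ge2$. We use two facts.

*Fact 1.* Changing $b$ by at most $2\Delta$ changes the law of the first $n$ risky rewards by at most $0.1$ in total variation, by Pinsker's inequality. Whether the risky action is played $n$ times by a given round depends on $b$ only through these rewards.

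*Fact 2.* Let $\Xi_l$ be the sum of the first $l$ noise terms of the risky action. The number of $l\in\{1,\dots,n-1\}$ with $\Xi_l<0$ has mean $(n-1)/2$ and is at most $n-1$. So it is at least $(n-1)/4$ with probability at least $1/3$.

**(a)** Under $b=\Delta$, safety forces at least $T-R/\Delta\ge T/2\ge n$ risky plays with probability at least $0.95$. By Fact 1, $n$ risky plays occur under $\theta^\star$ with probability at least $0.85$. If $\Xi_l<0$, the estimate is negative before the $(l+1)$st risky play, so that play is not Greedy. By Fact 2, $N_T\ge(n-1)/4$ with probability at least $0.85-2/3>1/6$.

**(b)** Let $e_1,e_2$ be the coordinate vectors. Let $\theta^\star=(b,1/2)$, with $b$ uniform on $[0,1/4]$, and set
$$\mathcal X_t=\{e_2\}\quad(t\le T/2),\qquad \mathcal X_t=\{e_1,\ 2(1-t/T)e_2\}\quad(t>T/2).$$
The assumptions hold with $v_1=e_1$ and $v_2=-e_1$. The risky action is $e_1$, and the other action has mean $1-t/T$. Put $\Delta=4\sqrt{R/T}\le1/8$, and fix $b$.

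At least $\Delta T/2-1$ rounds have $1-t/T\in(b+\Delta/2,\,b+\Delta]$. Under the parameter $(b+2\Delta,1/2)$, avoiding $e_1$ in such a round costs at least $\Delta$. Safety then forces at least $\Delta T/2-1-R/\Delta\ge n$ risky plays among them. By Fact 1, under $\theta^\star$ the policy makes $n$ risky plays while $1-t/T>b+\Delta/2$, with probability at least $0.85$.

The design matrix is diagonal, and its second entry exceeds $T/2$ in the second half. By the martingale maximal inequality, with probability at least $0.99$, the second coordinate is estimated to within $21/\sqrt T$ throughout that half. This is less than $\Delta/2$, because the hypotheses imply $R\ge1024$. So the other action's estimated mean exceeds $b$ during those $n$ plays.

If $\Xi_l<0$, the risky action's estimate $(lb+\Xi_l)/(l+1)$ is at most $b$, so its next play is not Greedy. By Fact 2, $N_T\ge(n-1)/4\ge T/(6400R)-1$ with probability at least $0.85-2/3-0.01>1/6$.

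**(c)** Let $\lambda^2=\log_2(1+T)$. Let $\rho=2^{-k}$ be the largest power of two with $\rho^2\le\sigma\epsilon/(2\lambda^2J\sqrt T)$. Work on $\mathcal A$ at level $k$.

Rounds with $w_t(o_t)\le w_t(y_t)$ contribute at most $12\Gamma_T\sqrt T$ to the shortfall. In any other round with $s_t>0$, Lemma 1 and (9) show that $s_t\le2\lambda\rho$ and that some margin lies in $[-4\lambda\rho,4\lambda\rho]$. By (7) and Markov's inequality, at most $8\lambda\rho JT/(\sigma\epsilon)$ rounds have such a margin, except with probability $\epsilon$. These rounds contribute at most $8\sqrt T$.

So level $k$ does not end by round $T$, and (2) gives $N_T\le32\Gamma_T^2/\rho^2$. ∎
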